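# SHARP THRESHOLD AND ERROR FOR OFF-GRID RECOVERY FROM COMPRESSED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study atomic norm-regularized least squares for a fixed line-spectrum signal of length $N$, observed through $M$ real Gaussian measurements. Its behavior is governed by one number $\kappa$, equal to $N$ times the least squared norm of a dual certificate of the signal. As $N/\kappa\to\infty$, stable recovery has a sharp threshold at $M=\kappa\log(N/\kappa)$. Suppose further that $\delta=\kappa\log(N/\kappa)/M$ stays bounded away from $0$ and $1$, and that the noise is independent of the sensing matrix. We then find, for every regularization parameter, the first-order squared error in the worst case over the scale of the signal. Its optimal value is $\delta/(1-\delta)$ times the noise energy. For $s\ll N$ lines with positive amplitudes and no separation, the threshold is at most $(2+o(1))s\log(N/s)$, and the constant $2$ cannot be lowered. For well-separated lines with complex amplitudes, the threshold has order $s\log(N/s)$.

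***Index Terms***— Atomic norm, line spectra, compressed measurements, phase transition, noise sensitivity, dual certificate.

## 1. INTRODUCTION

The atomic norm [2] allows spectral lines to be estimated without a frequency grid. Without compression, the regularized estimator has a slow error rate in general [3], and a fast rate when the lines are separated [4, 5]. Shen, Romberg and Gu [1] studied the compressed problem with positive amplitudes. Their main theorem states a squared error of at most $2\tau\|x^*\|_{\mathcal A}/(1-\delta_0)$, where $\tau$ is the regularization parameter and the isometry constant $\delta_0$ is small once $M\gtrsim s^2\log s$.

Later work reduced the number of measurements. Heckel and Soltanolkotabi [6] proved noiseless recovery of separated lines from $Cs\log N$ Gaussian measurements. Hankel nuclear norm minimization needs no separation and uses $O(s\log^2N)$ suitably weighted Gaussian measurements [7]. A recent fast algorithm needs further factors, including the squared condition number of the Hankel matrix [8]. Near-minimax denoising without separation, but also without compression, is obtained in [9]. These results do not identify a leading constant.

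Exact constants are known on the grid, both for the threshold [10] and for the noise sensitivity [11]. For general convex penalties they can be expressed through the statistical dimension and related quantities [12, 13]. To our knowledge, these have not been evaluated for the continuous Fourier dictionary. That theory also does not directly cover a real matrix acting on a complex signal. The closest antecedents of our error formula are the large signal bias of Bellec [14] and the first-order expansions of Bellec and Kuchibhotla [15].

### 1.1. Problem Formulation

Let $a_\omega=(e^{j\omega n})_{n=0}^{N-1}$. Throughout, $\mathcal A$ is either of the sets

$$\mathcal A_+=\{a_\omega:\omega\in[0,2\pi]\},\qquad \mathcal A_\circ=\{e^{j\phi}a_\omega:\phi,\omega\in[0,2\pi]\}.$$

The first is the model of [1]. The second allows complex amplitudes. The signal and the measurements are

$$x^*=\sum_{i=1}^s c_ia_i,\qquad y=\Phi x^*+w. \tag{1}$$

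Here $c_i>0$, the atoms $a_i\in\mathcal A$ have distinct frequencies, $1\le s\le N$, and $w\in\mathbb C^M$. The matrix $\Phi\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries. We denote by $\hat x$ any solution of

$$\min_x\ \tfrac12\|y-\Phi x\|^2+\tau\|x\|_{\mathcal A},\qquad \tau>0. \tag{2}$$

The atomic norm $\|x\|_{\mathcal A}$ is the least total weight of a nonnegative combination of atoms equal to $x$, and is infinite if there is none. We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle=\mathrm{Re}\,u^Hv$, and $\|q\|^*_{\mathcal A}=\max_{a\in\mathcal A}\langle q,a\rangle$. For a real subspace $V$ we put $V_{\mathbb C}=V+jV$. The constants $c,C>0$ may change from line to line.

### 1.2. Main Contribution

For a fixed signal with $N/\kappa$ large, we obtain three results on problem (2).

The first is a first-order formula for $\hat x$ under noise independent of $\Phi$ (Theorem 1). When $M$ is a constant factor above the threshold, the formula holds for every $\tau$. It gives the exact worst-case error and the optimal $\tau$, a question left open in [1].

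The second is the threshold $M=\kappa\log(N/\kappa)$, proved in both directions (Theorem 2). Above it, for $M\le cN$ and arbitrary noise, we obtain the error bound of [1] up to a constant, together with a bound that does not grow with the amplitudes.

The third is the evaluation of $\kappa$ (Propositions 1 and 2). It has order $s$ for all positive signals and for separated complex ones. Its worst-case value over positive signals is $(2-o(1))s$ when $1\ll s\ll N$.

The main new tool is Lemma 1, which takes the place of a separation condition.

## 2. DUAL CERTIFICATES OF SMALL ENERGY

A dual certificate of $x$ is an element of

$$\partial\|x\|_{\mathcal A}=\{q:\ \|q\|^*_{\mathcal A}\le1,\ \langle q,x\rangle=\|x\|_{\mathcal A}\}.$$

Let $q_*$ be the certificate of $x^*$ with the least norm, an object used in [16] to study support stability. Define

$$\kappa=N\|q_*\|^2 .$$

This number is unchanged when $x^*$ is multiplied by a positive scalar. It is at least $1$, since $\|x^*\|\le\sqrt N\|x^*\|_{\mathcal A}$.

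For $t>0$, soft thresholding of the clean signal gives

$$x_t=\arg\min_x\ \tfrac12\|x-x^*\|^2+t\|x\|_{\mathcal A},\qquad q_t=(x^*-x_t)/t .$$

We use the standard properties of this Yosida approximation [17, Ch. II]. The vector $q_t$ is a certificate of $x_t$ and is continuous in $t$. Its norm is nonincreasing in $t$, and $q_t\to q_*$ as $t\downarrow0$. In particular $N\|q_t\|^2\le\kappa$. Also $q_t\ne0$, because $x^*\neq0$.

For a subspace $V\subset\mathbb R^N$, define the seminorm

$$\nu(b)=\max\{\langle z,b\rangle:\ z\perp V_{\mathbb C},\ \max_\omega|z^Ha_\omega|\le1\}.$$

It vanishes exactly on $V_{\mathbb C}$, and it decreases when $V$ is enlarged.

**Lemma 1.** *Let $0<\epsilon\le1/4$, $k\ge1$, $\|q\|^*_{\mathcal A}\le1$ and $N\|q\|^2\le k$. There is a subspace $V\subset\mathbb R^N$ of dimension at most $Ck/\epsilon^2$ such that*

$$(1-2\epsilon)\,\nu(x)\le\|x\|_{\mathcal A}-\langle q,x\rangle\qquad\text{for all }x. \tag{3}$$

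*Proof.* See Section 6.1. □

If $q$ is a certificate of $\bar x$, then (3) gives $\nu(\bar x)=0$. Hence, for all $x$,

$$(1-2\epsilon)\,\nu(x-\bar x)\le\|x\|_{\mathcal A}-\|\bar x\|_{\mathcal A}-\langle q,x-\bar x\rangle. \tag{4}$$

This is the analogue of the inequality that bounds the off-support mass in $\ell_1$ recovery. It loses only a factor $1-2\epsilon$, however the lines are clustered.

**Proposition 1.** *The following hold with absolute constants.*

1. *If $\|x^*\|_{\mathcal A}=\sum_ic_i$, then $\kappa\ge cs$.*
2. *For $\mathcal A_+$, the number $\kappa$ depends only on the frequencies, and $cs\le\kappa\le2s$.*
3. *For $\mathcal A_\circ$, let $f$ be the largest even integer with $2f<N$. If $f\ge128$ and the frequencies are at least $4\pi/f$ apart on the circle, then $cs\le\kappa\le Cs$.*

*Proof.* See Section 6.2. □

## 3. THRESHOLD AND RECOVERY ERROR

Assume $\kappa<N$, and put

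$$L=\log\frac N\kappa,\qquad \delta=\frac{\kappa L}{M},\qquad \Lambda=\sqrt{\frac{NL}{M}} .$$

When $\delta<1$ and $w\ne0$, let $\theta>0$ solve

$$\Lambda^2\left(\|w\|^2/\theta^2+\|q_\theta\|^2\right)=1. \tag{5}$$

The left side is continuous and strictly decreasing in $\theta$, and $\Lambda^2\|q_\theta\|^2\le\delta$. So the solution exists, is unique, and satisfies

$$\theta\le\theta_\infty:=\Lambda\|w\|/\sqrt{1-\delta}.$$

For $w=0$ we set $\theta=\theta_\infty=0$.

**Theorem 1.** *For each $\beta\in(0,1/2]$ there are $c,C>0$, depending only on $\beta$, with the following property. Suppose that $L^{-1/5}\le\epsilon\le c$ and $\delta\le1-\beta$. Fix $w$ and $\tau>0$, and assume that $\delta\ge\beta$ or $\tau\ge(1+\beta)\theta$. Put $t=\max\{\tau,\theta\}$. Then, with probability at least $1-Ce^{-\epsilon^2\kappa L}$, every solution of (2) satisfies*

$$\|\hat x-x_t\|\le C\sqrt\epsilon\;t\sqrt{\kappa/N}. \tag{6}$$

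*Proof.* See Section 6.4. □

Random noise independent of $\Phi$ is covered by conditioning.

**Corollary 1.** *Under the assumptions of Theorem 1 with $\theta_\infty$ in place of $\theta$, put*

$$\mathcal E=\max\left\{\frac{\kappa\tau^2}{N},\ \frac{\delta}{1-\delta}\|w\|^2\right\}.$$

*With the same probability, $\|\hat x-x^*\|^2\le(1+C\sqrt\epsilon)\,\mathcal E$. If the signal is $Ax^*$ with $A>0$ sufficiently large, then with the same probability the squared error is also at least $(1-C\sqrt\epsilon)\,\mathcal E$.*

*Proof.* See Section 6.4. □

The next theorem allows noise that depends on $\Phi$, and it supplies the converse.

**Theorem 2.** *For each $\beta\in(0,1/2]$ there are $c,C>0$, depending only on $\beta$, such that the following hold when $L\ge C$.*

*(a) Let $\delta\le1-\beta$ and $M\le cN$. With probability at least $1-Ce^{-cM}$, simultaneously for all $w$ and all $\tau>0$,*

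$$\|\hat x-x^*\|\le C\left(\|w\|+\tau\sqrt{\kappa/N}\right). \tag{7}$$

*On the same event, whenever $\tau\ge\max_{a\in\mathcal A}|\langle\Phi^Tw,a\rangle|$,*

$$\|\hat x-x^*\|^2\le C\tau\|x^*\|_{\mathcal A}. \tag{8}$$

*(b) Let $\delta\ge1+\beta$. With probability at least $1-Ce^{-c\kappa L}$, some $x'$ has $\Phi x'=\Phi x^*$ and $\|x'\|_{\mathcal A}<\|x^*\|_{\mathcal A}$. On this event, for $w=0$, the error $\|\hat x-x^*\|$ is bounded away from zero uniformly in $\tau>0$.*

*Proof.* See Section 6.5. □

We make three comments on these statements.

First, by Proposition 1, the bound (8) needs only $M\gtrsim s\log(N/s)$ in the model of [1], and its factor $\log N$ at $s=1$ cannot be avoided. Indeed, the theorem of [1] cannot hold as printed. For $s=1$ and $w=0$ it would give $\hat x\to x^*$ as $\tau\downarrow0$ with $M$ independent of $N$, which part (b) excludes. The proof in [1] places $\hat x$ in the span of $s$ atoms, and this need not be true.

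Second, suppose $\beta\le\delta\le1-\beta$. To first order, every $\tau\le\theta_\infty$ minimizes the worst-case error over the scale of the signal. Beyond $\theta_\infty$, the squared error grows as $\kappa\tau^2/N$. For smaller $\delta$, the choice $\tau=(1+\beta)\theta_\infty$ gives the bound $\delta\|w\|^2/(1-\delta)$ up to a factor $(1+\beta)^2(1+C\sqrt\epsilon)$.

Third, for separated complex lines the results replace $s\log N$ in [6] by $s\log(N/s)$. They also identify the leading constant in terms of $\kappa$, prove a matching converse, and allow noise. For complex lines without separation the theorems still apply when $\kappa\ll N$, but we do not bound $\kappa$ in terms of $s$.

## 4. EXAMPLES

In place of simulations, we evaluate $\kappa$ on two supports. They show that the threshold is not a function of $s$ and $N$ alone.

**Proposition 2.** *Let $\mathcal A=\mathcal A_+$.*

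1. *If $\omega_i=2\pi i/s$, then $\kappa=N/\lceil N/s\rceil$.*
2. *If $\omega_i=2\pi i/(N+K)$ with $K=\lceil N/\sqrt s\,\rceil$, then $\kappa\ge 2s/(1+4/\sqrt s+s/N)$.*

*Proof.* See Section 6.6. □

Let $s\to\infty$ and $s/N\to0$. Evenly spread lines then have threshold $(1+o(1))s\log(N/s)$. Lines packed slightly closer than $2\pi/N$ have threshold $(2+o(1))s\log(N/s)$. By Proposition 1, no positive signal is worse.

To express the error, put $\sigma^2=\|w\|^2/M$ and let $M/(s\log(N/s))$ tend to a finite limit greater than $2$. For any sequence of positive signals and any $\tau\le\theta_\infty$, Corollary 1 gives, with probability tending to one,

$$\|\hat x-x^*\|^2\le(1+o(1))\,\frac{2\sigma^2s\log(N/s)}{1-2s\log(N/s)/M}.$$

The second support, with large amplitudes, attains this bound.

## 5. CONCLUSION

For a fixed signal with $\kappa\ll N$, the least energy of a dual certificate determines both the threshold and the worst-case error of problem (2) to first order. The remainder in (6) decays slowly, as $L^{-1/10}$ for the smallest admissible $\epsilon$, so the results are not meant as numerical predictions for short signals. We have not treated $\kappa$ proportional to $N$, a threshold that is uniform over all supports, or the error in the estimated frequencies.

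## 6. PROOF

### 6.1. The Proof of Lemma 1

Let $Q(\omega)=q^Ha_\omega$. Put $F=1-\mathrm{Re}\,Q$ for $\mathcal A_+$, and $F=(1-|Q|^2)/2$ for $\mathcal A_\circ$. Then $F$ is a nonnegative trigonometric polynomial of degree less than $N$. Moreover $F(\omega)\le1-\langle q,a\rangle$ for every atom $a$ of frequency $\omega$.

*Step 1: the set where $Q$ is large.* Define

$$d(\phi)=\frac1N\sum_{n=0}^{N-1}e^{jn\phi},\qquad R(\omega)=\max_\phi|Q(\phi)d(\phi-\omega)|\ \ge|Q(\omega)|.$$

The product has fewer than $2N$ Fourier coefficients, so $R(\omega)^2$ is at most $2N$ times its mean square. Integrating in $\omega$ gives $\int_0^{2\pi}R^2\le4\pi\|q\|^2$. Thus the open set $E=\{R>\epsilon\}$ has measure $|E|\le4\pi k/(\epsilon^2N)$. If $E$ is the whole circle, then $N\le2k/\epsilon^2$ and we take $V=\mathbb R^N$.

Otherwise, call a component $I$ of $E$ *active* if $|Q|>2\epsilon$ somewhere on it. Let $r$ be its length and $\omega_0$ an endpoint, so that $R(\omega_0)\le\epsilon$. At a point $\phi\in I$ with $|Q(\phi)|>2\epsilon$ we have $|d(\phi-\omega_0)|<1/2$. Since $|d(\phi)|\ge1-N|\phi|/2$, it follows that $Nr\ge1$.

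*Step 2: a lower bound for $F$ on an active component.* The trigonometric polynomial $H(\phi)=F(\phi)|d(\phi-\omega_0)|^2$ has degree less than $2N$. On the real line it satisfies

$$0\le H\le\min\{F,2\},\qquad H(\omega_0)\ge1/4 .$$

Its entire extension therefore obeys $|H(\zeta)|\le2e^{2N|\mathrm{Im}\,\zeta|}$. Apply Jensen's formula on the disc of radius $2er$ about $\omega_0$. It shows that $H$ has at most $\log8+4eNr\le13Nr$ zeros in $D=\{|\zeta-\omega_0|<2r\}$.

Let $B$ be the Blaschke product of $D$ with these zeros, and put $S=2e^{4Nr}$. The function $\log(S/|H/B|)$ is nonnegative and harmonic in $D$, and is at most $\log(4S)$ at $\omega_0$. Harnack's inequality bounds it by $3\log(4S)$ on $|\zeta-\omega_0|\le r$. Hence

$$|B|\le256\,e^{8Nr}H\quad\text{on }I .$$

*Step 3: the subspace.* For $z\in\mathbb C^N$ let $p(\zeta)=\sum_n\bar z_ne^{jn\zeta}$. For each active $I$, require $p$ to vanish at the zeros of $H$ in $D$, with multiplicity, and to order $m=\lceil23Nr\rceil$ at $\omega_0$. In total these are at most $37N|E|$ conditions of the form $z^Hb=0$. Let $V$ be spanned by the real and imaginary parts of these vectors $b$. Then $\dim V\le Ck/\epsilon^2$.

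Suppose that $z\perp V_{\mathbb C}$ and $|p|\le1$ on the real line. Then $|p|\le e^{2Nr}$ on $D$, and the maximum principle gives

$$|p|\le e^{2Nr}2^{-m}|B|\le256\,e^{10Nr}2^{-m}H\le F\quad\text{on }I .$$

Outside the active components, $|Q|\le2\epsilon$ and $|p|\le1$. Therefore $(1-2\epsilon)|z^Ha|\le1-\langle q,a\rangle$ for every atom $a$. Summing over an optimal decomposition of $x$ and maximizing over $z$ proves (3). □

### 6.2. The Proof of Proposition 1

*Part 1.* The hypothesis forces $\langle q_*,a_i\rangle=1$ for all $i$. Lemma 1 with $q=q_*$, $k=\kappa$ and $\epsilon=1/4$ gives $\nu(a_i)=0$, that is, $a_i\in V_{\mathbb C}$. The $a_i$ are linearly independent, so $s\le\dim V\le C\kappa$.

*Part 2.* Every atom of $\mathcal A_+$ has first entry $1$, so $\|x^*\|_{\mathcal A}=\sum_ic_i$ and Part 1 applies. The certificates are the vectors $q$ for which $\langle q,a_\omega\rangle\le1$, with equality at the $s$ frequencies. This description does not involve the amplitudes.

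For the upper bound we use the Christoffel function, as in [9, Sec. 2.1]. Let $P_s$ be the projection onto the complex span of the $a_i$, and put $\varphi(\omega)=\|P_sa_\omega\|^2/N$. This is a real trigonometric polynomial of degree less than $N$. It takes values in $[0,1]$, equals $1$ at the $s$ frequencies, and has mean $\mathrm{tr}(P_s)/N=s/N$. By Parseval's identity, $\varphi(\omega)=\langle q,a_\omega\rangle$ for some $q$ with $\|q\|^2$ at most twice the mean of $\varphi^2$. Hence $\kappa\le2s$.

*Part 3.* Under this separation, the following is proved in [4, Sec. 2]. Any unimodular values at the $\omega_i$ are interpolated by a trigonometric polynomial of degree $f$,

$$Q(\omega)=\sum_i\left[\alpha_iG(\omega-\omega_i)+\alpha_i'G'(\omega-\omega_i)\right],$$

with $|Q|\le1$, $|\alpha_i|\le C$ and $|\alpha_i'|\le C/f$. Here $G$ is the squared Fejér kernel with $G(0)=1$, for which $\int|G|\le C/f$ and $\int|G'|\le C$. Thus $\int|Q|^2\le\int|Q|\le Cs/N$.

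Write $e^{jf\omega}Q(\omega)=q^Ha_\omega$, choosing the values so that $q^Ha_i=1$. Then $q$ is a certificate with $N\|q\|^2\le Cs$. It also shows that $\|x^*\|_{\mathcal A}=\sum_ic_i$, so Part 1 applies. □

### 6.3. Estimates for the Sensing Matrix

In this subsection the constants are absolute, and $\epsilon$ is below a small absolute constant. Fix a real number $k\ge1$ and set

$$L=\log\frac Nk\ge\epsilon^{-5},\quad \Lambda=\sqrt{\frac{NL}M},\quad \ell=\sqrt{\frac kN},\quad h=\epsilon^2kL,\quad \alpha=\epsilon\Lambda\ell=\sqrt{\frac hM}.$$

For Lemmas 2 and 3 we assume $M\ge kL$, so that $\alpha\le\epsilon$. We also fix $q\ne0$ satisfying the hypotheses of Lemma 1.

Let $J=\lceil2\pi/\epsilon\rceil$. Let $\mathcal B$ consist of the $J^2N$ vectors $e^{j\phi}a_\omega$ with $\phi\in(2\pi/J)\mathbb Z$ and $\omega\in(2\pi/(JN))\mathbb Z$. By Bernstein's inequality,

$$\max_{a\in\mathcal B}\langle z,a\rangle\ge(1-\epsilon)\max_\omega|z^Ha_\omega|\qquad\text{for all }z. \tag{9}$$

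Take $V$ from Lemma 1. Enlarge it so that $V_{\mathbb C}$ contains $q$ and the $O(\epsilon^{-2})$ grid vectors $a_\omega$ with $|\sin\omega|<1/(\epsilon N)$. Then (3) and (4) remain true, and $\dim V\le Ck/\epsilon^2\le C\epsilon h$. Every $a\in\mathcal B\setminus V_{\mathbb C}$ satisfies $|a^Ta|\le1/|\sin\omega|\le\epsilon N$. Let $P$ be the orthogonal projection onto $V$, and put $P^\perp=I-P$.

The first lemma applies Maurey's empirical method, as used for localized widths in [18], while keeping track of the leading constant.

**Lemma 2.** *Let $X$ be a centered Gaussian real-linear functional on $\mathbb C^N$ that vanishes on $V_{\mathbb C}$. Suppose that*

$$\Gamma(b):=\mathbb EX(b)^2\le\frac{(1+2\epsilon)\|b\|^2+|b^Tb|}{2M}.$$

*Then $Y=\max_{\|b\|\le1}\{X(b)-(1+4\epsilon)\Lambda\nu(b)\}$ satisfies $\mathbb EY\le C\alpha$ and $\mathbb P(Y>C\alpha)\le e^{-2h}$.*

*Proof.* Put $m=\lceil\epsilon^2k\rceil$. The number of averages of $m$ elements of $\mathcal B$ is at most $(2e|\mathcal B|/m)^m\le e^{m(1+\epsilon)L}$. By a union bound, with probability at least $1/2$ every such average $\bar a$ satisfies

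$$X(\bar a)\le\sqrt{2m(1+\epsilon)L\,\Gamma(\bar a)} .$$

Fix an outcome in this event, and let $b\notin V_{\mathbb C}$. By (9) and duality, $b$ equals $\mu\,\mathbb Ea$ modulo $V_{\mathbb C}$, where $\mu=\nu(b)/(1-\epsilon)$ and $a$ is some random element of $\mathcal B$. Let $\bar a$ be the average of $m$ independent copies of $a$. Since $\Gamma\le(1+3\epsilon)N/(2M)$ on $\mathcal B$,

$$\mu^2\,\mathbb E\Gamma(\bar a)\le\Big(1-\frac1m\Big)\Gamma(b)+\frac{\mu^2(1+3\epsilon)N}{2Mm}.$$

Jensen's inequality and $m-1\le\epsilon^2k$ now give

$$X(b)=\mu\,\mathbb E_{\bar a}X(\bar a)\le2\alpha\|b\|+(1+4\epsilon)\Lambda\nu(b).$$

So $\mathbb P(Y\le2\alpha)\ge1/2$. The variable $Y$ is a $\sqrt{2/M}$-Lipschitz function of a standard Gaussian vector, and $h\ge1$. Gaussian concentration completes the proof. □

Now fix $w\in\mathbb C^M$ and put $u=w+\Phi q$, which is almost surely nonzero. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto

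$$W=\Phi V+\mathrm{span}\{\mathrm{Re}\,w,\mathrm{Im}\,w\},$$

and put $\Pi^\perp=I-\Pi$. Note that $u\in W_{\mathbb C}$. Define

$$\Psi(b)=(1+4\epsilon)\Lambda\nu(b)-\langle u,\Phi b\rangle/\|u\|,\qquad \Psi_+=\max\{\Psi,0\}.$$

**Lemma 3.** *With probability at least $1-Ce^{-h}$, the following hold for all $b\perp V_{\mathbb C}$:*

$$\|P(\Phi^T\Phi-I)P\|\le C\alpha,\qquad\|P\Phi^Tw\|\le C\alpha\|w\|, \tag{10}$$

$$\|\Pi\Phi b\|\le(1+6\epsilon)\Lambda\nu(b)+C\alpha\|b\|, \tag{11}$$

$$\|b\|\le3\|\Pi^\perp\Phi b\|+40\,\epsilon^{-1/2}\Psi_+(b). \tag{12}$$

*Proof.* Since $\dim V\le h$, (10) follows from the standard bounds for the singular values of a Gaussian matrix and for the norm of a Gaussian vector.

Condition on $\Phi P$. This fixes $u$ and $W$, and leaves $\Pi\Phi P^\perp$ and $\Pi^\perp\Phi P^\perp$ independent and Gaussian. For a fixed unit vector $f\in\mathbb C^M$,

$$\mathbb E\langle f,\Phi P^\perp b\rangle^2=\frac{\|P^\perp\mathrm{Re}(bf^H)\|_F^2}{M}\le\frac{\|b\|^2+|b^Tb|}{2M}. \tag{13}$$

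So Lemma 2 applies to $b\mapsto\langle f,\Phi P^\perp b\rangle$. The unit sphere of $W_{\mathbb C}$ has an $\epsilon$-net of size at most $(3/\epsilon)^{2\dim W}\le e^h$. A union bound over this net proves (11).

For (12), let $g$ have independent standard Gaussian real and imaginary parts, independent of $\Phi$. Consider

$$X(b)=\langle u,\Phi P^\perp b\rangle/\|u\|+\sqrt{\epsilon/M}\,\langle g,P^\perp b\rangle .$$

By (13), Lemma 2 applies to $X$. Let $Y$ be the corresponding maximum. The partial expectation $\mathbb E_gY$ is an $M^{-1/2}$-Lipschitz function of $\sqrt M\,\Pi\Phi P^\perp$, with mean at most $C\alpha$. Hence $\mathbb E_gY\le C\epsilon$ with probability at least $1-e^{-h}$.

Condition also on such a value of $\Pi\Phi P^\perp$. This fixes the set

$$K=\{b\perp V_{\mathbb C}:\ \|b\|\le1,\ \Psi(b)\le\sqrt\epsilon/40\},$$

which contains $0$. For $b\in K$ we have $\sqrt{\epsilon/M}\,\langle g,b\rangle\le Y+\sqrt\epsilon/40$. So the Gaussian width of $K$ satisfies

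$$\mathrm{wd}(K):=\mathbb E_g\max_{b\in K}\langle g,b\rangle\le\sqrt M\,(C\sqrt\epsilon+1/40)\le\sqrt M/20 .$$

For each unit vector in $K$, the real or the imaginary part has norm at least $1/\sqrt2$. Let $K'$ consist of all such parts, normalized to unit length. Then $\mathrm{wd}(K')\le2\sqrt2\,\mathrm{wd}(K)$.

Gordon's theorem [19] (see also [2, Sec. 3]) states that an $n$-row standard Gaussian matrix $G$ satisfies $\min_{z\in K'}\|Gz\|\ge\sqrt{n-1}-\mathrm{wd}(K')-r$ with probability at least $1-e^{-r^2/2}$. Apply it with $n=M-\dim W$ and $r=\sqrt M/4$. It gives $\|\Pi^\perp\Phi z\|\ge1/2$ on $K'$, except with probability $e^{-M/32}\le e^{-h}$.

Thus a unit vector $b\perp V_{\mathbb C}$ either lies in $K$ and has $\|\Pi^\perp\Phi b\|\ge1/3$, or has $\Psi(b)>\sqrt\epsilon/40$. Homogeneity gives (12). □

We record four consequences. Suppose that

$$\rho:=\Lambda\sqrt{\|w\|^2+\|q\|^2}\le1 .$$

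For any $e\in\mathbb C^N$ put $b=P^\perp e$, so that $\nu(b)=\nu(e)$. On the event of Lemma 3,

$$\big|\Lambda\|u\|-\rho\big|\le C\epsilon\rho, \tag{14}$$

$$|\langle u,\Phi Pe\rangle-\langle q,e\rangle|\le C\epsilon\ell\|e\|, \tag{15}$$

$$|\langle u,\Phi b\rangle|\le(1+C\epsilon)\rho\,\nu(e)+C\epsilon\ell\|e\|, \tag{16}$$

$$\|e\|\le C\|\Phi e\|+C\epsilon^{-1/2}\Lambda\nu(e). \tag{17}$$

The first two follow from (10) and $\alpha/\Lambda=\epsilon\ell$. The third follows from (11), (14) and $u\in W_{\mathbb C}$.

For (17), note that $\Pi^\perp\Phi b=\Pi^\perp\Phi e$ and $\Phi Pe=\Pi\Phi e-\Pi\Phi b$. By (11), both $\|\Pi\Phi b\|$ and $\Psi_+(b)$ are at most $C\Lambda\nu(e)+C\epsilon\|e\|$. Bound $\|Pe\|$ by (10) and $\|b\|$ by (12), and absorb the resulting term $C\sqrt\epsilon\|e\|$.

The last estimate is a sharp form of the quotient property used in [20]. Its proof is the facet-counting argument of [21].

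**Lemma 4.** *If $k\le M\le kL^2$, then with probability at least $1-e^{-kL}$ the convex hull of $\Phi\mathcal A$ contains the ball of radius $(1-\epsilon)\Lambda$ about $0$. Equivalently, $\|\Phi^Tv\|^*_{\mathcal A}\ge(1-\epsilon)\Lambda\|v\|$ for all $v\in\mathbb C^M$.*

*Proof.* The real and imaginary parts of the vectors $a_{2\pi i/N}$, $1\le i<N/2$, are mutually orthogonal with squared norm $N/2$. So the vectors $\sqrt{2M/N}\,\Phi a_{2\pi i/N}$ are $n\ge N/3$ independent standard Gaussian points in $\mathbb R^{2M}$.

Put $r=(1-\epsilon)\sqrt{2L}$ and $p=\mathbb P(\mathcal N(0,1)>r)$. Since $\epsilon L\ge L^{4/5}$ and $L$ is large, $p\ge e^{-(1-\epsilon)L}$. Suppose the convex hull of the points does not contain the ball of radius $r$. Then some facet, spanned by $2M$ of the points, has all the others in a half-space $\{\langle f,\cdot\rangle\le r'\}$ with $\|f\|=1$ and $r'<r$. This has probability at most

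$$2\binom n{2M}(1-p)^{n-2M}\le2\exp\left(4kL^3-\tfrac14ke^{\epsilon L}\right)\le e^{-kL}.\qquad□$$

### 6.4. The Proof of Theorem 1 and Corollary 1

From now on the constants may depend on $\beta$, but not on $\epsilon$. Dividing $x^*$, $w$ and $\tau$ by $t$, we may assume $t=1$, so that $\tau\le1$ and $\theta\le1$. Use Section 6.3 with $k=\kappa$ and $q=q_1$, and work on the event of Lemma 3. Then $u=y-\Phi x_1$ and $\Lambda\ell=\sqrt\delta$.

If $w\ne0$, then (5) gives $\Lambda^2\|w\|^2/\theta^2\ge1-\delta\ge\beta$. Together with $\|q_1\|\le\|q_\theta\|$, this yields

$$\rho^2\le1-\beta(1-\theta^2). \tag{18}$$

The same bound holds for $w=0$, since then $\rho^2\le\delta$. Also $\rho=1$ when $\theta=1$.

Put

$$e=\hat x-x_1,\qquad b=P^\perp e,\qquad v=(y-\Phi\hat x)/\tau,$$

so that $\Phi e=u-\tau v$. Optimality in (2) says that $\Phi^Tv$ is a certificate of $\hat x$ (cf. [1, Lemma 1]). With (4), this gives

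$$\langle v,\Phi e\rangle\ge\|\hat x\|_{\mathcal A}-\|x_1\|_{\mathcal A}\ge(1-2\epsilon)\nu(e)+\langle q,e\rangle. \tag{19}$$

Subtract $\langle u,\Phi e\rangle$ from both sides, and use (15) together with the identity

$$\langle v-u,u-\tau v\rangle=-\tfrac{1+\tau}2\|v-u\|^2+\tfrac{1-\tau}2\left(\|v\|^2-\|u\|^2\right).$$

We obtain

$$\tfrac12\|v-u\|^2+(1-2\epsilon)\nu(e)-\langle u,\Phi b\rangle\le C\epsilon\ell\|e\|+\tfrac{1-\tau}2\left(\|v\|^2-\|u\|^2\right). \tag{20}$$

*Case 1: $\tau\ge(1+\beta)\theta$.* Here $\tau=1$ and $v-u=-\Phi e$, and (18) gives $\rho\le1-c$. For small $\epsilon$, (16) and (20) imply

$$\|\Phi e\|^2+\nu(e)\le C\epsilon\ell\|e\| .$$

The last term of (17) is then at most $C\sqrt\epsilon\|e\|$, so $\|e\|\le C\|\Phi e\|$. It follows that $\|e\|\le C\epsilon\ell$, which is stronger than (6).

*Case 2: $\tau<(1+\beta)\theta$.* By assumption $\delta\ge\beta$, so $c\le\Lambda\ell\le1$ and Lemma 4 applies. We include its event. Since $\theta>1/(1+\beta)$, we have $\Lambda\|w\|\ge c$, and hence $\|q\|\le C\|w\|$.

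As $\|\Phi^Tv\|^*_{\mathcal A}\le1$, Lemma 4 gives $\Lambda\|v\|\le1/(1-\epsilon)$. If $\tau<1$, then $\theta=1$, and (14) gives $\Lambda\|u\|\ge1-C\epsilon$. So the last term of (20) is always at most $C\epsilon\ell^2$.

Put

$$R=\ell+\|e\|,\qquad m=\Lambda\nu(e),\qquad z=\Pi\Phi b,\qquad \xi=\langle u,z\rangle/\|u\| .$$

We have $\langle v,\Phi e\rangle\le\|v\|\|u\|\le C\ell^2$, so (19) gives $m\le CR$. Then (11) gives

$$|\xi|\le\|z\|\le m+C\epsilon R. \tag{21}$$

Multiply (20) by $\Lambda$ and use $\Lambda\|u\|\le1+C\epsilon$. The result is

$$\tfrac\Lambda2\|v-u\|^2+m-\max\{\xi,0\}\le C\epsilon R .$$

Combining this with (21), we find

$$\|v-u\|^2\le C\epsilon R^2,\qquad m-\xi\le C\epsilon R .$$

(If $\xi<0$, the second bound holds because $m$ and $|\xi|$ are then both at most $C\epsilon R$.) Consequently $\Psi(b)\le C\epsilon R$ and $\|z\|^2-\xi^2\le C\epsilon R^2$.

Thus both $z$ and $\Phi e=(1-\tau)u-\tau(v-u)$ lie within $C\sqrt\epsilon R$ of the real line $\mathbb Ru\subset W_{\mathbb C}$. In particular $\|\Pi^\perp\Phi b\|=\|\Pi^\perp\Phi e\|\le C\sqrt\epsilon R$, and (12) gives

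$$\|b\|\le C\sqrt\epsilon R .$$

Moreover, $\Phi Pe=\Pi\Phi e-z$ lies within $C\sqrt\epsilon R$ of $\lambda u$ for some real $\lambda$. By (10),

$$\|Pe-\lambda q\|^2+\lambda^2\|w\|^2\le2\|\Phi(Pe-\lambda q)-\lambda w\|^2\le C\epsilon R^2 .$$

Since $\|q\|\le C\|w\|$, this gives $\|Pe\|\le C\sqrt\epsilon R$. Altogether $\|e\|\le C\sqrt\epsilon(\ell+\|e\|)$, which proves (6) for small $\epsilon$.

*The corollary.* Return to the original scale, and put $t_\infty=\max\{\tau,\theta_\infty\}$. Then $\mathcal E=\kappa t_\infty^2/N$ and

$$\|x_t-x^*\|=t\|q_t\|\le t\sqrt{\kappa/N}\le\sqrt{\mathcal E}.$$

The upper bound follows from (6). Replacing $x^*$ by $Ax^*$ replaces $q_t$ by $q_{t/A}$. As $A\to\infty$, this tends to $q_*$ uniformly for $0<t\le t_\infty$. By (5), $\theta\to\theta_\infty$, so $\|x_t-Ax^*\|\to\sqrt{\mathcal E}$. The lower bound follows from (6) as well. □

### 6.5. The Proof of Theorem 2

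Take $\epsilon$ to be a sufficiently small constant depending on $\beta$.

*Part (a).* By continuity, choose $k\in[\kappa,M]$ with $k\log(N/k)=(1-\beta)M$. Since $M\le cN$, we have $\log(N/k)\ge\epsilon^{-5}$. In this part, $\Lambda$ and $\ell$ refer to this $k$. Apply Lemma 4, and apply Lemma 3 with $q=q_*$ and with the zero vector in place of $w$. Then $u=\Phi q_*$ and $\rho^2\le1-\beta$. The event has probability at least $1-Ce^{-cM}$ and depends on neither the actual noise nor $\tau$.

Put $e=\hat x-x^*$ and $\Delta=\|\hat x\|_{\mathcal A}-\|x^*\|_{\mathcal A}$. By Lemma 4, some $x'$ has $\Phi x'=\Phi e$ and $\|x'\|_{\mathcal A}\le2\|\Phi e\|/\Lambda$. Comparing $\hat x$ with $x^*+x'$ in (2) gives $\Delta\le2\|\Phi e\|/\Lambda$. By (4), (15) and (16),

$$(1-2\epsilon)\nu(e)\le\Delta-\langle q_*,e\rangle\le\Delta+\|u\|\|\Phi e\|+(1+C\epsilon)\rho\,\nu(e)+C\epsilon\ell\|e\| .$$

Hence $\Lambda\nu(e)\le C\|\Phi e\|+C\epsilon\|e\|$. Insert this in (17) and absorb the term $C\sqrt\epsilon\|e\|$. With $\epsilon$ now fixed, we get

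$$\|e\|\le C\|\Phi e\|. \tag{22}$$

Optimality in (2) gives

$$\|\Phi e\|^2\le\langle w,\Phi e\rangle-\tau\Delta. \tag{23}$$

Since $-\Delta\le-\langle q_*,e\rangle\le\sqrt{\kappa/N}\,\|e\|$, inequalities (22) and (23) imply (7).

Under the condition on $\tau$ in (8), we have $\langle w,\Phi e\rangle\le\tau(\|\hat x\|_{\mathcal A}+\|x^*\|_{\mathcal A})$. Then (23) gives $\|\Phi e\|^2\le2\tau\|x^*\|_{\mathcal A}$, as in [1], and (22) yields (8).

*Part (b).* Adding rows to $\Phi$ only shrinks its kernel, and rescaling does not change it. So we may assume $M=\lfloor\kappa L/(1+\beta)\rfloor$. With probability at least $1-Ce^{-c\kappa L}$, Lemma 4 holds with $k=\kappa$, and $\|\Phi q_*\|\le(1+\epsilon)\|q_*\|$.

The convex hull of $\Phi\mathcal A$ then contains $0$ in its interior. Its gauge at $\Phi x^*$ is

$$\min\{\|x\|_{\mathcal A}:\Phi x=\Phi x^*\}=\langle v,\Phi x^*\rangle$$

for some $v$ with $\|\Phi^Tv\|^*_{\mathcal A}\le1$. Suppose this minimum equals $\|x^*\|_{\mathcal A}$. Then $\Phi^Tv$ is a certificate of $x^*$. Since $q_*$ is the projection of $0$ onto the convex set of certificates,

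$$\|q_*\|^2\le\langle\Phi^Tv,q_*\rangle\le\|v\|\,\|\Phi q_*\|\le\frac{1+\epsilon}{1-\epsilon}\,\frac{\|q_*\|}\Lambda .$$

For small $\epsilon$, this contradicts $\Lambda\|q_*\|\ge\sqrt{1+\beta}$. So the required $x'$ exists.

When $w=0$, comparison with $x'$ in (2) gives $\|\hat x\|_{\mathcal A}\le\|x'\|_{\mathcal A}$. Therefore, for every $\tau>0$,

$$\|q_*\|\,\|\hat x-x^*\|\ge\|x^*\|_{\mathcal A}-\|x'\|_{\mathcal A}>0 .\qquad□$$

### 6.6. The Proof of Proposition 2

Put $z=\sum_ia_{\omega_i}$. Every certificate satisfies $\langle q,z\rangle=s$, so $\kappa\ge Ns^2/\|z\|^2$.

*Part 1.* Here $z/s$ is the indicator of the $J=\lceil N/s\rceil$ multiples of $s$ in $\{0,\dots,N-1\}$. The lower bound is therefore $N/J$. The certificate $z/(sJ)$ attains it.

*Part 2.* Put $T=N+K$, and extend $z_n=\sum_ie^{j\omega_in}$ to all integers $n$. Then $|z_n|$ is even and $T$-periodic, $z_0=s$, and $\sum_{n=0}^{T-1}|z_n|^2=Ts$. So the indices $0\le n<T/2$ contribute at most $(Ts+s^2)/2$ to $\|z\|^2$.

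The remaining indices have the form $n=T-m$ with $K<m\le T/2$, and for them $|z_n|\le T/(2m)$. They contribute at most $T^2/(4K)$. Using $T\le2N$ and $T\le N(1+2/\sqrt s)$, we obtain

$$\|z\|^2\le\frac{Ns}2\left(1+\frac4{\sqrt s}+\frac sN\right),$$

which proves the claim. □
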